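\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{A Short Proof of the Composite Rate of\\ Newton-type Multilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
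\maketitle

\begin{abstract}
The Newton-type multilevel optimization method replaces some fine-level iterations by Newton steps in a coarse subspace. Ho, Ko\v{c}vara and Parpas proved that such a step has a composite rate, with a linear and a quadratic term, and that on a one-dimensional grid the linear term is controlled by the smoothness of the error. We give a shorter proof under the same assumptions. The main point is to compare the error with its interpolant at the coarse nodes, in place of the weighted average that the algorithm uses. The difference can then be read off from the discrete Laplacian. No constant becomes worse, and the factor $9/(4N^{3/2})$ in the final estimate improves to $1/(2N^2)$.
\end{abstract}

\section{Introduction}

Multigrid methods divide the work of solving a discretized differential equation between meshes. Iterations on the fine mesh smooth the error, and a smooth error can be removed cheaply on a coarse mesh \cite{Briggs,Hackbusch}. Nash \cite{Nash} brought this principle to optimization. Trust-region and line search versions were given by Gratton et al.\ \cite{Gratton} and by Wen and Goldfarb \cite{Wen}.

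Ho, Ko\v{c}vara and Parpas \cite{HKP} studied the Newton-type Multilevel Optimization method (NeMO), whose coarse model is built from the fine gradient and Hessian. Their main result is a composite convergence rate for the coarse correction step. It has a general form \cite[Theorem 3.10]{HKP} and a form for PDE-based problems \cite[Corollary 4.5]{HKP}, which ties the rate to the structure of the problem. Later papers treat self-concordant functions \cite{TP}, adaptive choice of the level \cite{TPV}, and global rates for Nash's coarse model \cite{VEP}. We know of no later proof of the two estimates of \cite{HKP}, so we compare with the original one.

That proof rests on five auxiliary results: spectral bounds for the coarse Hessian (Proposition 2.8), a projector bound by eigendecomposition (Lemma 3.11), the stencils of restriction followed by prolongation (Proposition 4.2), their Taylor expansions (Lemma 4.3), and a stability bound for the cubic spline equations (Lemma 4.4). We use none of them. Our contributions are as follows.
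\begin{itemize}
\item We obtain the general rate and the projector bound together, in a few lines. The estimate allows any coarse vector to be subtracted from the error, and its constants do not involve the norms of the transfer operators.
\item We use this freedom to subtract the interpolant at the coarse nodes. One identity then replaces the passage from the grid to a smooth function and back, and saves a factor of order $\sqrt N$.
\end{itemize}

The tools are classical. The orthogonality argument is that of C\'ea's lemma \cite{Cea} and of variational multigrid \cite{Briggs}. Gower et al.\ \cite[Lemma 4]{RSN} describe subspace Newton steps as projections in the Hessian inner product. The splitting of the new error into a projected part and a Taylor remainder is already in \cite{HKP}. The interpolation error that we use is the hierarchical surplus \cite{BG}, and bounds of this type are known in multigrid theory as approximation properties \cite{Hackbusch}. What we add is the observation that these tools make the auxiliary results above unnecessary.

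Section \ref{sec:model} sets up the model. Section \ref{sec:conv} proves the general rate, and Section \ref{sec:pde} proves the rate for PDE-based problems. Section \ref{sec:comments} comments on sharpness and on higher dimensions.

\section{Multilevel Models}\label{sec:model}

We recall the setting of \cite{HKP}, leaving out the subscript $h$ that marks fine-level objects there. Unmarked norms are Euclidean for vectors and spectral for matrices.

\subsection{Problem Formulation}

The fine model is the minimization of a twice differentiable function $f:\mathbb{R}^N\to\mathbb{R}$.

\begin{assumption}\label{as:f}
For some $0<\mu\le L$ and $M\ge0$, and all $\bx,\by\in\mathbb{R}^N$,
\[
\mu\bI\preceq\nabla^2f(\bx)\preceq L\bI,
\qquad
\|\nabla^2f(\bx)-\nabla^2f(\by)\|\le M\|\bx-\by\|.
\]
\end{assumption}

\begin{assumption}\label{as:P}
The prolongation $\bP\in\mathbb{R}^{N\times n}$ has rank $n\ge1$, and the restriction $\bR$ satisfies $\bP=c\bR^T$ for some $c>0$.
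\end{assumption}

Both assumptions are in force from now on. We write $\bx_\star$ for the minimizer of $f$ and $\cV=\operatorname{range}(\bP)$ for the coarse subspace, so that $\operatorname{null}(\bR)=\cV^\perp$. The estimates of \cite{HKP} also involve $\omega=\max\{\|\bP\|,\|\bR\|\}$ and $\xi=\|\bP^+\|$, where $\bP^+=(\bR\bP)^{-1}\bR$. To compare with them we need only
\begin{equation}\label{eq:omegaxi}
\omega\xi\ge\|\bP^+\bP\|=1.
\end{equation}

\subsection{The Newton-type Multilevel Model}

Let $\bx_k$ be the current point and $\bH=\nabla^2f(\bx_k)$. The coarse Hessian $\bR\bH\bP=c^{-1}\bP^T\bH\bP$ is positive definite, because $\bP$ is injective. The \emph{coarse correction step} with unit stepsize is
\begin{equation}\label{eq:step}
\bx_{k+1}=\bx_k-\bP(\bR\bH\bP)^{-1}\bR\nabla f(\bx_k).
\end{equation}
The composite rate of \cite{HKP} concerns the iterations in which NeMO takes this step. Our estimates hold for every $\bx_k$, so the rule that selects the level and the line search play no role. We put
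\[
\be=\bx_k-\bx_\star,\qquad
\be_+=\bx_{k+1}-\bx_\star,\qquad
\bT=\bI-\bP(\bR\bH\bP)^{-1}\bR\bH .
\]

\section{Convergence of NeMO}\label{sec:conv}

We prove the composite rate in a form that leaves the choice of a coarse approximation of $\be$ open.

\begin{theorem}\label{thm:main}
For the step \eqref{eq:step} and every $\bz\in\be+\cV$,
\[
\|\be_+\|
\;\le\;\|\bT\bz\|+\frac{M}{2\mu}\|\be\|^2
\;\le\;\sqrt{\frac{L}{\mu}}\,\|\bz\|+\frac{M}{2\mu}\|\be\|^2 .
\]
\end{theorem}

\begin{proof}
Since $\nabla f(\bx_\star)=0$, the vector
\[
\br=\bH\be-\nabla f(\bx_k)=\int_0^1\bigl(\bH-\nabla^2f(\bx_k-t\be)\bigr)\be\,dt
\]
has norm at most $\frac M2\|\be\|^2$. Write $\be_+=\bu+\bv$ with $\bu=\bT\bz$. The vectors $\be_+$, $\bz$ and $\bu$ all lie in $\be+\cV$, so $\bv$ and $\bz-\bu$ lie in $\cV$. The definitions give $\bR\bH\bu=0$ and $\bR\bH\be_+=\bR\br$, so $\bH\bu$ and $\bH\bv-\br$ are orthogonal to $\cV$. Hence
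\begin{align}
\mu\|\bv\|^2&\le\bv^T\bH\bv=\bv^T\br\le\tfrac M2\|\be\|^2\|\bv\|,\nonumber\\
\mu\|\bu\|^2&\le\bu^T\bH\bu+(\bz-\bu)^T\bH(\bz-\bu)=\bz^T\bH\bz\le L\|\bz\|^2.\label{eq:pyth}
\end{align}
Both claims now follow from $\|\be_+\|\le\|\bu\|+\|\bv\|$.
\end{proof}

Taking $\bz=(\bI-\bP\bR)\be$ and using \eqref{eq:omegaxi}, we obtain \cite[Theorem 3.10]{HKP} as stated there:
\[
\|\be_+\|\le\|\bT\|\,\|(\bI-\bP\bR)\be\|+\frac{M\omega^2\xi^2}{2\mu}\|\be\|^2 .
\]
The accompanying bounds $1\le\|\bT\|\le\sqrt{L/\mu}$ for $n<N$ \cite[Lemma 3.11]{HKP} also follow. Inequality \eqref{eq:pyth} holds for any $\bz\in\mathbb{R}^N$ with $\bu=\bT\bz$, and $\bT$ fixes the nontrivial null space of $\bR\bH$.

The choice $\bz=(\bI-\bP\bR)\be$ is what makes the rest of the original analysis laborious. In the next section we make a different one.

\section{PDE-based Problems: One-dimensional Case}\label{sec:pde}

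We describe the grid operators, choose $\bz$, and then apply Theorem \ref{thm:main}.

\subsection{The Model Given by Linear Interpolation}

As in \cite[Section 4]{HKP}, $N\ge4$ now denotes an even number of equal subintervals of $[0,1]$. The fine space is $\mathbb{R}^{N-1}$ and the coarse space is $\mathbb{R}^{N/2-1}$. Vectors are extended by zero to the boundary: $e_0=e_N=0$ on the fine grid and $y_0=y_{N/2}=0$ on the coarse grid. The prolongation is linear interpolation,
\begin{equation}\label{eq:P}
(\bP\by)_{2i}=y_i\quad(1\le i<N/2),\qquad
(\bP\by)_{2i-1}=\frac{y_{i-1}+y_i}{2}\quad(1\le i\le N/2),
\end{equation}
and $\bR=\frac12\bP^T$. Smoothness is measured in two ways.

\begin{definition}
For $\be\in\mathbb{R}^{N-1}$, the discrete Laplacian is given by
\[
(\bA\be)_j=N^2(-e_{j-1}+2e_j-e_{j+1}),\qquad 1\le j\le N-1.
\]
We also set $K(\be)=\inf_w\sup_{[0,1]}|w''|$, where $w$ ranges over the twice differentiable functions on $[0,1]$ with $w(j/N)=e_j$ for $0\le j\le N$.
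\end{definition}

\subsection{Analysis}

We subtract from $\be$ the vector of $\cV$ that agrees with it at the even nodes. This choice is made only in the proof; the algorithm still uses $\bR$.

\begin{lemma}\label{lem:z}
For every $\be\in\mathbb{R}^{N-1}$ there is a $\bz\in\be+\cV$ with
\[
\|\bz\|\le\frac{\|\bA\be\|}{2N^2}
\qquad\text{and}\qquad
\|\bz\|\le\frac{K(\be)}{2\sqrt2\,N^{3/2}} .
\]
\end{lemma}

\begin{proof}
Let $\bz=\be-\bP(e_2,e_4,\dots,e_{N-2})^T$. By \eqref{eq:P}, $z_j=0$ for even $j$, and
\[
z_j=e_j-\frac{e_{j-1}+e_{j+1}}{2}=\frac{(\bA\be)_j}{2N^2}\qquad\text{for odd }j.
\]
This proves the first bound. For any admissible $w$, Taylor's theorem at $j/N$ gives $(\bA\be)_j=-\frac12(w''(a)+w''(b))$ for some $a,b\in[0,1]$. Thus $|(\bA\be)_j|\le K(\be)$. There are $N/2$ odd indices, and the second bound follows.
\end{proof}

\subsection{Convergence}

The rate for PDE-based problems is now immediate.

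\begin{corollary}\label{cor:pde}
With $\bP$ as in \eqref{eq:P}, the step \eqref{eq:step} satisfies
\[
\|\be_+\|\le\sqrt{\frac L\mu}\,
\min\left\{\frac{K(\be)}{2\sqrt2\,N^{3/2}},\ \frac{\|\bA\be\|}{2N^2}\right\}
+\frac{M}{2\mu}\|\be\|^2 .
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} to the vector of Lemma \ref{lem:z}.
\end{proof}

In our notation, \cite[Corollary 4.5]{HKP} reads
\begin{equation}\label{eq:HKP}
\begin{aligned}
\|\be_+\|
&\le\frac{3}{4N^{3/2}}\sqrt{\frac L\mu}\,K(\be)+\frac{M\omega^2\xi^2}{2\mu}\|\be\|^2\\
&\le\frac{9}{4N^{3/2}}\sqrt{\frac L\mu}\,\|\bA\be\|+\frac{M\omega^2\xi^2}{2\mu}\|\be\|^2 .
\end{aligned}
\end{equation}
Corollary \ref{cor:pde} implies both of these bounds on $\|\be_+\|$, because $\frac1{2\sqrt2}<\frac34$, $\frac1{2N^2}<\frac9{4N^{3/2}}$ and $\omega\xi\ge1$. This completes the proof of the convergence estimates.

Read as a chain, \eqref{eq:HKP} also compares its two right-hand sides, which amounts to $K(\be)\le3\|\bA\be\|$. We did not need this comparison, but we prove it so that the whole statement is covered. In the spirit of classical local interpolation schemes (see de Boor \cite{deBoor}), it suffices to round the corners of the piecewise linear interpolant. No linear system is involved.

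\begin{lemma}
For every $\be\in\mathbb{R}^{N-1}$, we have $K(\be)\le3\|\bA\be\|_\infty\le3\|\bA\be\|$.
\end{lemma}

\begin{proof}
Put $s_j=(\bA\be)_j/(2N^2)$ for $0<j<N$, and $s_0=s_N=0$. For $0\le j<N$ and $t\in[0,1]$ define $w((j+t)/N)=p_j(t)$, where
\[
p_j(t)=(1-t)e_j+te_{j+1}+s_j\,t(1-t)^3+s_{j+1}\,t^3(1-t).
\]
Then $w(j/N)=e_j$ for all $j$, and
\[
p_j''(t)=6(2t-1)\bigl((1-t)s_j-ts_{j+1}\bigr).
\]
At an interior node, $p_{j-1}'(1)=p_j'(0)=\frac12(e_{j+1}-e_{j-1})$ and $p_{j-1}''(1)=p_j''(0)=-6s_j$. So $w$ is twice continuously differentiable, and $|w''|\le6N^2\max_j|s_j|=3\|\bA\be\|_\infty$.
\end{proof}

\section{Comments and Perspectives}\label{sec:comments}

The composite rate of NeMO follows from orthogonality to the coarse subspace and from the formula for the error of midpoint interpolation. The global sublinear rate and the quadratic decrease of the restricted gradient \cite[Theorems 3.5 and 3.9]{HKP} are separate results, which we neither use nor revisit. We close with two by-products of the shorter proof.

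First, the factor $1/(2N^2)$ in Corollary \ref{cor:pde} cannot be lowered for any even $N\ge4$. Take $f(\bx)=\frac12\|\bx\|^2$, so that $\mu=L=1$ and $M=0$, and take $e_j=\sin(j\pi/2)$. Then $\bR\be=0$ and $\bA\be=2N^2\be$, whence $\|\be_+\|=\|\be\|=\|\bA\be\|/(2N^2)$. This is sharpness for the step \eqref{eq:step} from an arbitrary point; NeMO itself would take a fine step at this point.

Second, the extension beyond one dimension, left to future work in \cite{HKP}, needs only the usual tensor product argument on uniform grids in $[0,1]^D$. Let $\bQ$ be the Euclidean orthogonal projector onto $\cV$. The first bound of Lemma \ref{lem:z} gives $\bI-\bQ\preceq\bA^2/(4N^4)$. Let $\bQ_i$ and $\bA_i$ denote $\bQ$ and $\bA$ acting in the $i$th coordinate direction. The $\bQ_i$ are commuting orthogonal projectors, and $\bA_i\bA_l\succeq0$ for $i\ne l$, being a Kronecker product of positive semidefinite matrices. Therefore
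\[
\bI-\bQ_1\cdots\bQ_D
\preceq\sum_{i=1}^D(\bI-\bQ_i)
\preceq\frac1{4N^4}\sum_{i=1}^D\bA_i^2
\preceq\frac1{4N^4}\Bigl(\sum_{i=1}^D\bA_i\Bigr)^2 .
\]
The product $\bQ_1\cdots\bQ_D$ is the orthogonal projector onto the range of the multilinear prolongation $\bP^{\otimes D}$. For this prolongation, Theorem \ref{thm:main} with $\bz=(\bI-\bQ_1\cdots\bQ_D)\be$ yields
\[
\|\be_+\|\le\frac1{2N^2}\sqrt{\frac L\mu}\,\|(\bA_1+\dots+\bA_D)\be\|+\frac M{2\mu}\|\be\|^2 .
\]
Thus the estimate holds for the standard $(2D+1)$-point Laplacian, with the same factor in every dimension.

\end{document}
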